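\documentclass[reprint,onecolumn,aip,jcp]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IM}{\mathtt{I}^M}
\newcommand{\one}{\mathbf{1}}
\newcommand{\La}{\varLambda}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{o_{\mathbb P}(M^{-1/2})}
\newcommand{\Op}{O_{\mathbb P}(M^{-1/2})}

\begin{document}

\title{Estimating thermodynamic expectations from correlated expanded ensemble simulations: variance reduction beyond conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expanded ensemble simulations alternate moves of an external parameter with moves of the configuration. For independent samples, Ath\`enes and Terrier proved that the conditioned estimator, called adiabatic reweighting, has a smaller variance than the binning, standard reweighting and self-consistent reweighting estimators. We show that, along the Markov chain itself, this estimator can be systematically improved by refitting the known biasing potential to the observed moves of the parameter. The asymptotic variance then drops by an explicit amount that is the same for every configurational dynamics, reversible or not. The construction covers Gibbs moves and nearest-neighbour Metropolis moves of the parameter. For Gibbs moves it is equivalent to self-consistent reweighting, which gains over conditioning exactly what it loses for independent samples. For reversible moves, we also determine the largest factor by which conditioning can increase a variance. This factor is two for Gibbs moves and a configurational dynamics with nonnegative spectrum.
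\end{abstract}

\maketitle

\section{Introduction}

Equilibrium averages and free energies are often needed over a range of values of an external parameter $\lambda$, such as a temperature or a coupling constant. The method of expanded ensembles,~\cite{lyubartsev} or simulated tempering,~\cite{marinari} obtains them from one simulation in which $\lambda$ is sampled together with the configuration $q$ under a biasing potential $a(\lambda)$. The output can then be analysed in several ways. One may bin the configurations according to $\lambda$, reweight them one at a time, or solve the self-consistent (SC) equations of the weighted histogram and multistate Bennett methods.~\cite{chodera,shirts} One may also replace each sampled value of $\lambda$ by its conditional distribution given $q$. This gives the adiabatic reweighting (AR) estimator,~\cite{cao,athenes} also known as Rao--Blackwellized tempered sampling.~\cite{carlson}

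Ath\`enes and Terrier~\cite{athenes} showed that conditioning turns each of the other estimators into AR, and deduced from the law of total variance that AR is optimal among them. Their comparison is carried out for independent samples, with the remark that correlations leave it unchanged. In a tempering run, however, the value of $\lambda$ drawn at one sweep governs the next move of $q$. Conditioning on the current configuration is then different from conditioning on the whole trajectory of configurations, and the law of total variance no longer orders the estimators.

Some facts are known about correlated samples. Conditioning reduces the variance for functions of a single component of a two-component Gibbs sampler,~\cite{liu} and Tan~\cite{tan} obtained a related result for adaptive tempering. In general it can increase the variance,~\cite{liu,geyer} as can waste recycling.~\cite{delmas} Tan also argued for the superiority of SC, his stratified estimator, over its unstratified counterpart. We know of no earlier proof of such an ordering for an arbitrary configurational dynamics. The error of SC has been analysed for samples of prescribed sizes,~\cite{kong,li,micaletto} and on-the-fly estimators can outperform SC when the bias keeps adapting.~\cite{predescu} The work closest to ours concerns control variates. Their optimal coefficients are explicit for reversible chains~\cite{delmas,dellaportas} and for deterministic sweeps made of exact Gibbs updates.~\cite{berg} In the latter setting Berg, Zhu and Clayton~\cite{berg} improve on the conditioned estimator of Ref.~\citenum{liu}. For sweeps containing other updates, their coefficients involve the solution of a Poisson equation and must be estimated from autocorrelations. This is the usual situation in molecular simulation, where $q$ cannot be drawn exactly.

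Here we keep the bias frozen, as in Ref.~\citenum{athenes}, and drop the independence assumption. We construct an estimator whose asymptotic variance is
\[
\sigma^2_\RF=\sigma^2_\AR-b^TG^+b ,
\]
where the vector $b$ and the nonnegative matrix $G$ are equilibrium averages that do not depend on the configurational dynamics (Theorem~\ref{thm:main}). For free energies the gain is strictly positive unless AR is already exact. The estimator evaluates the AR formula with a bias that has been \emph{refitted} (RF) to the observed moves of $\lambda$. That estimating a known parameter can reduce a variance is a classical observation,~\cite{pierce} which has been used in importance sampling.~\cite{henmi} Our correction is a martingale control variate,~\cite{henderson} and the identity that fixes its coefficient is a form of the likelihood ratio formula for linear response.~\cite{glynn} The contribution is the optimal correction of this kind for reversible moves of $\lambda$, its exact gain for any dynamics of $q$, and the resulting comparison of the standard estimators. For Gibbs moves of $\lambda$, the ordering of AR and SC found in Ref.~\citenum{athenes} is exactly reversed (Theorem~\ref{thm:sc}). For reversible moves, the optimality of AR is replaced by a sharp inequality (Theorem~\ref{thm:loss}).

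Section~\ref{sec:setting} introduces the samplers and the estimators. The three theorems are established in Section~\ref{sec:refit}. Section~\ref{sec:assess} uses two solvable models to show which of their features cannot be improved. The limit theorems needed along the way are proved in Appendix~\ref{app}, which is followed by an online algorithm.

\section{Sampling and estimation in the expanded ensemble}
\label{sec:setting}

\subsection{Preliminary definitions}

The parameter ranges over a finite set $\La$, and the configuration over a discrete or continuous space $\mathcal Q$, which may include momenta. The reduced potential $U(\lambda,q)$ may take the value $+\infty$, but each $\lambda$ has a finite and positive partition function. The sampled density and the conditional probability of $\lambda$ given $q$ are
\begin{equation}
\mathrm p_a(\lambda,q)\propto e^{a(\lambda)-U(\lambda,q)},\qquad
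\pi_a^\lambda(q)=\frac{e^{a(\lambda)-U(\lambda,q)}}{\sum_{\zeta\in\La}e^{a(\zeta)-U(\zeta,q)}} .
\end{equation}
We write $\pi(q)$ for the vector $(\pi_a^\lambda(q))_{\lambda\in\La}$. Expectation under $\mathrm p_a$ is denoted by $\E$, and unbiased expectation ($a=0$) by $\E_0$. The scalar product and norm of $L^2(\mathrm p_a)$ are $\ip\cdot\cdot$ and $\|\cdot\|$. The two conditional expectations
\[
Pf=\E[f\,|\,q],\qquad Rf=\E[f\,|\,\lambda]
\]
are orthogonal projections of this space.

A vector $d\in\mathbb R^\La$ is identified with the function $(\lambda,q)\mapsto d(\lambda)$. The basis vectors are $e_\lambda$, their sum is $\one$, and $\one^\perp$ is the set of vectors whose components add up to zero. The pseudo-inverse of a matrix $G$ is $G^+$.

\subsection{Sampling protocols}

One sweep consists of a parameter move followed by a configurational move:
\[
X_m=(\lambda_m,q_m)\ \xrightarrow{\ L\ }\ Y_m=(\lambda_{m+1},q_m)\ \xrightarrow{\ K\ }\ X_{m+1}=(\lambda_{m+1},q_{m+1}).
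\]
The first move uses a known stochastic matrix $L_q(\lambda,\lambda')$ that leaves $\pi(q)$ invariant. The Gibbs move $L_q(\lambda,\lambda')=\pi_a^{\lambda'}(q)$ corresponds to $L=P$. The second move is any Markov kernel that fixes $\lambda$ and preserves the conditional distribution of $q$. It may consist of many elementary steps, it need not be reversible, and its transition probabilities need not be known. As operators on $L^2(\mathrm p_a)$, the two moves are contractions satisfying
\begin{equation}\label{eq:LK}
LP=PL=P,\qquad KR=RK=R ,
\end{equation}
and so are their adjoints $L^*$ and $K^*$.

Throughout, the chain $(X_m)$ is stationary and ergodic, so that only the constants are invariant under $LK$. For a function $F(X,Y)$ of one parameter move, we set
\[
\IM(F)=\frac1M\sum_{m=1}^MF(X_m,Y_m).
\]
A function of a single state is evaluated at $X_m$ unless otherwise stated. We call $F$ \emph{regular} if it is square integrable and the Poisson equation
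\begin{equation}\label{eq:poisson}
u-LKu=\E[F\,|\,X]
\end{equation}
has a solution $u\in L^2(\mathrm p_a)$. Every centered square integrable function is regular if $\mathcal Q$ is finite, or if the chain converges geometrically in $L^2(\mathrm p_a)$. For regular $F$, Lemma~\ref{lem:clt} shows that $\sqrt M\,\IM(F)$ is asymptotically normal with mean zero and variance
\begin{equation}\label{eq:var}
\sigma^2(F)=\E\Big[\big(F+Ku(Y)-u(X)\big)^2\Big]+\|u\|^2-\|Ku\|^2 .
\end{equation}
The expectation is the noise contributed by the parameter move, and the remainder is the noise contributed by the configurational move. If $F$ depends on $X$ only, the expectation equals $\|Ku\|^2-\|LKu\|^2$.

\subsection{Estimating expectations and free energies}

All the quantities of interest derive from ratios
\[
\theta=\E_0[\varphi]/\E_0[\psi],
\]
where $\varphi,\psi\in L^2(\mathrm p_a)$, $\psi\ge0$ and $\E_0[\psi]>0$. Let $\one_\lambda$ be the indicator function of the value $\lambda$. The conditional expectation of an observable $\mathcal O$ corresponds to $(\varphi,\psi)=(\one_\lambda\mathcal O,\one_\lambda)$, and its total expectation to $(\mathcal O,1)$. Free energies along $\lambda$ and their differences are equal to $-\ln\theta$ for $(\one_\lambda,1)$ and $(\one_\lambda,\one_{\lambda'})$. Taking the logarithm divides every asymptotic variance by $\theta^2$, so it suffices to compare estimators of $\theta$.

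Set $N=P(e^{-a}\varphi)$ and $D=P(e^{-a}\psi)$. The AR estimator is $\Upsilon^M_\AR=\IM(N)/\IM(D)$. Its error is governed by the centered function $h$ of $q$, with which we associate a vector $b\in\one^\perp$:
\begin{equation}\label{eq:hb}
h=\frac{N-\theta D}{\E[D]},\qquad b=\E[h\,\pi],\qquad\text{so that}\quad b^Td=\ip hd\quad(d\in\mathbb R^\La).
\end{equation}
We assume throughout that $h$ is regular.

If the AR formula is evaluated with the bias $a+t$ in place of the bias $a$ used for sampling, it becomes
\begin{equation}\label{eq:shift}
\Upsilon^M(t)=\frac{\IM(\omega_tN)}{\IM(\omega_tD)},\qquad
\omega_t(q)=\Big(\sum_{\zeta\in\La}\pi^\zeta_a(q)e^{t(\zeta)}\Big)^{-1}.
\end{equation}
For any random shift $t_M=\Op$, Lemma~\ref{lem:delta} gives
\begin{equation}\label{eq:expansion}
\Upsilon^M(t_M)-\theta=\IM(h)-b^Tt_M+\op .
\end{equation}
By the asymptotic variance of an estimator $\Upsilon^M$ we mean the variance of the normal limit of $\sqrt M(\Upsilon^M-\theta)$. Taking $t_M=0$ gives $\sigma^2_\AR=\sigma^2(h)$. The SC estimator is $\Upsilon^M(t_\SC)$, where $t_\SC\in\one^\perp$ solves~\cite{athenes}
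\begin{equation}\label{eq:sc}
\IM(\pi^\lambda_{a+t})=\IM(\one_\lambda),\qquad\lambda\in\La .
\end{equation}

Finally, let $\mathcal C$ be the class of estimators that admit an expansion
\begin{equation}\label{eq:class}
\Upsilon^M-\theta=\IM(F)+\op,\qquad F\text{ regular},\qquad\E[F\,|\,q]=h .
\end{equation}
The binning, standard reweighting and generic estimators of Ref.~\citenum{athenes} are ratios $\IM(N')/\IM(D')$ with $PN'=N$ and $PD'=D$. Whether they are evaluated on the $X_m$ or on the $Y_m$, they belong to $\mathcal C$ as soon as $F=(N'-\theta D')/\E[D]$ is regular. By Eq.~\eqref{eq:fsc} below, SC belongs to $\mathcal C$ as soon as the functions $\one_\lambda-\pi_a^\lambda$ are regular.

\section{Refitting and variance reduction}
\label{sec:refit}

\subsection{Scores of the parameter move}

In a finite run, the parameter moves look as if they had been generated with a slightly different bias. The following notion measures this discrepancy. A \emph{score} is a square integrable function $s(\lambda,\lambda',q)$ of one parameter move, with values in $\one^\perp$, such that $s_d=d^Ts$ satisfies
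\begin{equation}\label{eq:score}
\E[s_d\,|\,X]=0,\qquad\E[s_d\,|\,Y]=(I-L^*)d\,(Y)\qquad(d\in\mathbb R^\La).
\end{equation}
These are the relations obeyed by the gradient of $\ln L_q(\lambda,\lambda')$ with respect to the bias when the move depends smoothly on it, whence the name. No differentiability is needed below. The \emph{information matrix} of the score is $G=\E[ss^T]$.

The matrix $G$ vanishes on $\one$ and is positive definite on $\one^\perp$. Indeed, $d^TGd=0$ implies $L^*d=d$ by Eq.~\eqref{eq:score}. Since $L$ is a contraction, this gives $Ld=d$. Hence $LKd=d$, and $d$ is constant.

\begin{proposition}\label{prop:score}
(i) Let $L$ be reversible, and let $(I+L_q)^{-1}$ exist and be bounded in $q$. Then
\begin{equation}\label{eq:optscore}
s(\lambda,\lambda',q)=(I+L_q^T)^{-1}\big(e_{\lambda'}-L_q^Te_\lambda\big)
\end{equation}
is a score, and
\begin{equation}\label{eq:G}
d^TGd=\ip{d}{(I-L)(I+L)^{-1}d}.
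\end{equation}
The information matrix $\tilde G$ of any other score satisfies $\tilde G\ge G$.

(ii) Let $L$ be reversible or not, with $L_q(\lambda,\lambda)\ge\delta>0$. Then the following function is a score:
\[
s(\lambda,\lambda',q)=\big(e_\lambda-\pi(q)\big)\Big(\frac{\one_{\{\lambda'=\lambda\}}}{L_q(\lambda,\lambda)}-1\Big).
\]
\end{proposition}

\begin{proof}
(i) Let $\chi(\cdot,q)=(I+L_q)^{-1}d$. Then $s_d=\chi(Y)-L\chi(X)$, which is bounded and centered given $X$. It vanishes for $d=\one$, because $\chi$ is then constant. By reversibility,
\[
\E[s_d\,|\,Y]=(I-L^2)\chi=(I-L)d .
\]
For any score $\tilde s$, including $s$ itself, Eq.~\eqref{eq:score} yields
\[
\E[\tilde s_ds_d]=\E[\tilde s_d\,\chi(Y)]=\ip{(I-L)d}{\chi}.
\]
This proves Eq.~\eqref{eq:G}. It also shows that $\tilde s_d-s_d$ is orthogonal to $s_d$, so that $\E[\tilde s_d^2]\ge\E[s_d^2]$.

(ii) The second factor is bounded and centered given $X$. Given $Y=(\lambda',q)$, the event $\lambda=\lambda'$ has probability $L_q(\lambda',\lambda')$. With $g=(I-P)d$, we therefore have $\E[s_d|Y]=g-L^*g=(I-L^*)d$.
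\end{proof}

Part (i) applies to the Gibbs move. It also applies to the usual moves on an ordered ladder, in which each neighbour is proposed with probability $1/2$, proposals leaving the ladder are rejected, and the Metropolis or Barker rule is used. In that case $L_q$ lies in the compact set of tridiagonal stochastic matrices with off-diagonal entries at most $1/2$. No such matrix has the eigenvalue $-1$. Otherwise, at the first index $i$ where an eigenvector $x$ has maximal modulus, we would have $|x_i|\le(|x_{i-1}|+|x_{i+1}|)/2<|x_i|$, with the convention that $x$ vanishes off the ladder. The inverse is therefore uniformly bounded, and evaluating the score requires one tridiagonal solve per sweep.

\subsection{Estimation with a refitted bias}

Given a score, we define the refitted estimator by
\begin{equation}\label{eq:rf}
\Upsilon^M_\RF=\Upsilon^M(t_\RF),\qquad t_\RF=\IM(ss^T)^+\,\IM(s).
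\end{equation}
The shift $t_\RF$ is common to all observables. Computing it involves no autocorrelation function and no nonlinear equation.

To find the variance of this estimator, let $u$ solve $u-LKu=h$ and set $v=Ku$. Since $s_d$ is centered given $X$, the same $u$ solves Eq.~\eqref{eq:poisson} for $F=h-s_d$. Equation~\eqref{eq:var} gives
\begin{align*}
\sigma^2(h-s_d)&=\E\big[(v(Y)-Lv(X)-s_d)^2\big]+\|u\|^2-\|v\|^2\\
&=\sigma^2(h)-2\,\E[s_d\,v(Y)]+d^TGd .
\end{align*}
The function $v$ is unknown and depends on $K$, but it drops out of the cross term. Using Eq.~\eqref{eq:score}, then $Lv=u-h$, and finally $K^*d=d$, we find
\[
\E[s_d\,v(Y)]=\ip{d}{v-Lv}=\ip d{Ku}-\ip d{u-h}=\ip dh=b^Td .
\]
Hence
\begin{equation}\label{eq:quadratic}
\sigma^2(h-s_d)=\sigma^2_\AR-2\,b^Td+d^TGd .
\end{equation}
This identity leads to our main result.

\begin{theorem}\label{thm:main}
For every configurational move $K$ and every score of $L$, the refitted estimator belongs to $\mathcal C$ and
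\begin{equation}\label{eq:main}
\sigma^2_\RF=\sigma^2_\AR-\Delta,\qquad\Delta=b^TG^+b .
\end{equation}
The gain $\Delta$ does not depend on $K$. It is strictly positive unless $\E[h\,|\,\lambda]=0$ for all $\lambda$. For free energies along $\lambda$ and their differences, it is strictly positive unless $h=0$, in which case AR is exact. In the setting of Proposition~\ref{prop:score}(i), the score \eqref{eq:optscore} maximizes $\Delta$ among all scores, for all observables at once.
\end{theorem}

\begin{proof}
By the ergodic theorem, $\IM(ss^T)\to G$ almost surely. Both matrices vanish on $\one$, and $G$ is invertible on $\one^\perp$, so the pseudo-inverses converge too. Successive scores are martingale differences, so $\IM(s)=\Op$. Thus $t_\RF=G^+\IM(s)+\op$, and Eq.~\eqref{eq:expansion} becomes
\[
\Upsilon^M_\RF-\theta=\IM(h-s_d)+\op,\qquad d=G^+b .
\]
This expansion has the form \eqref{eq:class}, and Eq.~\eqref{eq:quadratic} gives Eq.~\eqref{eq:main}.

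Since $b\in\one^\perp$, we have $\Delta=0$ if and only if $b=0$, that is, $Rh=0$. If $\varphi$ and $\psi$ depend on $\lambda$ only, then $h=Pc$ for the vector $c=e^{-a}(\varphi-\theta\psi)/\E[D]$. In that case $b^Tc=\ip hc=\|h\|^2$, so $b=0$ forces $h=0$. The last assertion holds because $\tilde G\ge G$ implies $\tilde G^+\le G^+$ on $\one^\perp$.
\end{proof}

The gain is large when the parameter moves slowly. Consider for instance Barker moves on the ladder $\La=\{0,1/J,\dots,1\}$. The operator $L$ is then the average of two orthogonal projections, one for each way of pairing neighbouring rungs, so its spectrum is nonnegative. For $d(\lambda)=\lambda$, Eq.~\eqref{eq:G} gives
\[
d^TGd\le\ip d{(I-L)d}=\tfrac12\E[(\lambda'-\lambda)^2]\le\frac1{2J^2}.
\]
The Cauchy--Schwarz inequality $(b^Td)^2\le\Delta\,d^TGd$ then yields $\Delta\ge2J^2\,\E[\lambda h]^2$.

\subsection{Comparison with self-consistent reweighting}

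The SC estimator also shifts the bias. To describe its shift, introduce
\[
G_0=\E[\operatorname{diag}(\pi)-\pi\pi^T],\qquad w=G_0^+b,\qquad\Delta_0=b^TG_0^+b .
\]
We have $d^TG_0d=\|(I-P)d\|^2$. If this vanishes, $d$ is a function of $q$ as well as of $\lambda$, so it is invariant under $LK$ and constant. Thus $G_0$ is positive definite on $\one^\perp$.

Let $n_M=M^{-1}\sum_{m=1}^M[e_{\lambda_m}-\pi(q_m)]$. Whenever $n_M=\Op$, Lemma~\ref{lem:sc} gives $t_\SC=G_0^+n_M+\op$. By Eq.~\eqref{eq:expansion},
\begin{equation}\label{eq:fsc}
\Upsilon^M_\SC-\theta=\IM(f_\SC)+\op,\qquad f_\SC=h-(I-P)w .
\end{equation}
The two terms of $f_\SC$ are orthogonal, and $\ip{f_\SC}d=b^Td-w^TG_0d=0$ for every $d$. Therefore
\begin{equation}\label{eq:fsc2}
\|f_\SC\|^2=\|h\|^2+\Delta_0,\qquad Rf_\SC=0 .
\end{equation}
The same expansions hold for independent samples from $\mathrm p_a$, for which they give
\begin{equation}\label{eq:iid}
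\sigma^2_\AR=\|h\|^2,\qquad\sigma^2_\SC=\sigma^2_\AR+\Delta_0\qquad\text{(independent samples).}
\end{equation}
This is the ordering of Ref.~\citenum{athenes}, with the gap written out. Along the chain, the gap changes sign.

\begin{theorem}\label{thm:sc}
Let $L=\ell I+(1-\ell)P$ with $0\le\ell<1$, so that a Gibbs move is made with probability $1-\ell$. Set $\alpha=(1-\ell)/(1+\ell)$. For every configurational move $K$, the SC estimator differs by $\op$ from the refitted estimator with score \eqref{eq:optscore}, and
\begin{equation}\label{eq:reversal}
\sigma^2_\SC=\sigma^2_\AR-\Delta_0/\alpha .
\end{equation}
In particular, $\sigma^2_\SC=\sigma^2_\AR-\Delta_0$ when a Gibbs move is made at every sweep.
\end{theorem}

\begin{proof}
The matrix $L_q^T$ acts on $\one^\perp$ as multiplication by $\ell$, and $L_q^Te_\lambda=\ell e_\lambda+(1-\ell)\pi(q)$. The score \eqref{eq:optscore} is therefore
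\[
s=\frac{[e_{\lambda'}-\pi(q)]-\ell\,[e_\lambda-\pi(q)]}{1+\ell}.
\]
The sums of $e_{\lambda_{m+1}}$ and of $e_{\lambda_m}$ differ only by their end terms, so $\IM(s)=\alpha n_M+O(1/M)$. In particular, $n_M=\Op$. Equation~\eqref{eq:G} gives $G=\alpha G_0$. Both $t_\RF$ and $t_\SC$ are thus equal to $G_0^+n_M+\op$. We conclude with Eqs.~\eqref{eq:expansion} and \eqref{eq:main}.
\end{proof}

\subsection{Largest loss due to conditioning}

Since AR is not optimal in $\mathcal C$, we ask how far from optimal it can be. When both moves are reversible, the answer depends on two spectral bounds only. Neither of them limits how slowly the configuration mixes.

\begin{theorem}\label{thm:loss}
Let $K$ and $L$ be reversible, and let $\kappa,\ell\in(-1,1)$. Assume that the spectrum of $K$ lies in $[\kappa,1]$, and that the spectrum of $L$ on $\ker P$ lies in $[-1,\ell]$. Set
\[
\alpha=\frac{1-\ell}{1+\ell},\qquad\beta=\frac{1-\kappa}{1+\kappa}.
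\]
Then the asymptotic variance $\sigma^2$ of every estimator in $\mathcal C$ satisfies
\begin{equation}\label{eq:loss}
\sigma^2_\AR\le\Big(1+\frac\beta\alpha\Big)\sigma^2-\frac{\|h\|^2}{\alpha}.
\end{equation}
If $L=\ell I+(1-\ell)P$ and $K=\kappa I+(1-\kappa)R$ with $\ell,\kappa\in[0,1)$, then SC attains equality, for every potential and every observable.
\end{theorem}

\begin{proof}
We first rewrite the variance of AR. Let $u-LKu=h$ and $v=Ku$ as before, and set
\[
z=u+v=h+(I+L)v,\qquad r=(I-P)z=(I+L)(I-P)v .
\]
By Eq.~\eqref{eq:var}, $\sigma^2_\AR=V_L+V_K$, where $V_L=\ip v{(I-L^2)v}$ and $V_K=\ip u{(I-K^2)u}$. Since $u-Lv=h$ and $Lh=h$, we also have
\[
\sigma^2_\AR=\|u\|^2-\|Lv\|^2=\ip h{u+Lv}=\ip hz .
\]
The operator $I-L^2$ vanishes on the range of $P$, and $1-x^2\ge\alpha(1+x)^2$ for $x\in[-1,\ell]$. Hence $V_L\ge\alpha\|r\|^2$, and
\begin{equation}\label{eq:step1}
\sigma^2_\AR=2\ip hz-V_K-V_L\le2\ip hz-V_K-\alpha\|r\|^2 .
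\end{equation}

Now take an estimator in $\mathcal C$, and let $u'$ solve Eq.~\eqref{eq:poisson} for its function $F$. Set $j=(I-K)u'$ and $V'=\ip{u'}{(I-K^2)u'}$. Then
\begin{equation}\label{eq:step2}
V'\le\sigma^2,\qquad Pj=h,\qquad\|j\|^2\le\beta V',\qquad2\ip jz-V_K\le V'.
\end{equation}
The first relation follows from Eq.~\eqref{eq:var}. The second is obtained by applying $P$ to Eq.~\eqref{eq:poisson} and using $PL=P$. The third follows from $(1-x)^2\le\beta(1-x^2)$ on $[\kappa,1]$. The fourth holds because $\ip jz=\ip{u'}{(I-K^2)u}$ and $I-K^2$ is nonnegative.

Since $h=Pj$ and $\ip hr=0$, we have $\ip hz=\ip jz-\ip{j-h}r$. Inserting this into Eq.~\eqref{eq:step1} gives
\begin{align*}
\sigma^2_\AR&\le\big[2\ip jz-V_K\big]+\big[-2\ip{j-h}r-\alpha\|r\|^2\big]\\
&\le V'+\frac{\|j-h\|^2}\alpha=V'+\frac{\|j\|^2-\|h\|^2}\alpha .
\end{align*}
Inequality \eqref{eq:loss} now follows from Eq.~\eqref{eq:step2}.

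For the case of equality, write $f_\SC=y-w$, where $y=h+Pw$ is a function of $q$. By Eq.~\eqref{eq:fsc2}, $Ry=w$. The function $u'=y/(1-\kappa)-w$ then satisfies $Ku'=\kappa y/(1-\kappa)=LKu'$, so that $u'-LKu'=f_\SC$. Using $\ip{f_\SC}w=0$, we obtain
\begin{equation}\label{eq:scexact}
\sigma^2_\SC=\|u'\|^2-\|Ku'\|^2=\ip{f_\SC}{y/\beta-w}=\frac{\|f_\SC\|^2}\beta=\frac{\|h\|^2+\Delta_0}\beta .
\end{equation}
Eliminating $\Delta_0$ between Eqs.~\eqref{eq:reversal} and \eqref{eq:scexact} gives equality in \eqref{eq:loss}.
\end{proof}

Suppose that a Gibbs move is made at every sweep and that $K$ is reversible with nonnegative spectrum. The latter condition holds, for example, if $K$ consists of an even number of steps of one reversible kernel. Then $\alpha=\beta=1$, and Theorems~\ref{thm:sc} and \ref{thm:loss} give
\begin{equation}\label{eq:two}
\tfrac12\big(\sigma^2_\AR+\|h\|^2\big)\ \le\ \inf_{\mathcal C}\sigma^2\ \le\ \sigma^2_\SC=\sigma^2_\AR-\Delta_0 .
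\end{equation}
Conditioning can therefore at most double a variance. Both inequalities are equalities for $K=R$. With Gibbs moves, no estimator in $\mathcal C$ can thus guarantee, for all $K$, a larger gain over AR than refitting does.

\section{Assessment on solvable models}
\label{sec:assess}

Both models below have $a=0$ and finitely many states, so that all centered functions are regular.

\subsection{Probability of a rare event}

We first show that the constant $1+\beta/\alpha$ in \eqref{eq:loss} cannot be lowered even if the competitor is plain binning. Let $\La=\mathcal Q=\{0,1\}$ and $0<\varepsilon<1$. Give the states $(\lambda,q)=(0,0)$, $(0,1)$ and $(1,1)$ the probabilities $(1-\varepsilon)/2$, $\varepsilon/2$ and $1/2$. We estimate $\theta=\varepsilon$, the probability that $q=1$ given $\lambda=0$. The sampler is the one in the equality case of Theorem~\ref{thm:loss}.

The binning estimator H has the expansion \eqref{eq:class} with $F=f=2(q-\varepsilon)\one_0(\lambda)$. Both $f$ and $f_\SC$ are mapped to $h$ by $P$ and to zero by $R$. On these three states $\ker P\cap\ker R=\{0\}$, so $f=f_\SC$. Moreover, $h(0)=-2\varepsilon$ and $h(1)=2\varepsilon(1-\varepsilon)/(1+\varepsilon)$, which gives
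\[
\|f\|^2=2\varepsilon(1-\varepsilon),\qquad\|h\|^2=\frac{4\varepsilon^2(1-\varepsilon)}{1+\varepsilon}.
\]
Equation~\eqref{eq:scexact} and equality in \eqref{eq:loss} yield
\begin{equation}
\frac{\sigma^2_\AR}{\sigma^2_{\mathrm H}}=1+\frac\beta\alpha\,\frac{1-\varepsilon}{1+\varepsilon}\ \xrightarrow[\varepsilon\to0]{}\ 1+\frac\beta\alpha .
\end{equation}
For the exact Gibbs sampler ($\ell=\kappa=0$) this ratio is $2/(1+\varepsilon)$, whereas for independent samples it is $2\varepsilon/(1+\varepsilon)$. An analysis based on independence thus predicts an arbitrarily large benefit from conditioning in a case where conditioning nearly doubles the variance. The ratio is unbounded as $\ell\to1$. By Theorem~\ref{thm:sc}, so is the ratio $\sigma^2_\AR/\sigma^2_\RF$.

\subsection{Free energy difference with Metropolis moves}

We next show that Theorem~\ref{thm:sc} fails for Metropolis moves, so that SC cannot replace the refitted estimator. Let $\La=\mathcal Q=\{0,1,2\}$, with $U(\lambda,q)=+\infty$ if $q=\lambda$ and $U(\lambda,q)=0$ otherwise. We estimate the ratio $\theta=1$ of the partition functions at $\lambda=0$ and $\lambda=2$, for which $h=3(\pi_a^0-\pi_a^2)$. The parameter performs nearest-neighbour Metropolis moves. The configuration switches to its other allowed value with probability $1/2$ if $\lambda=1$, and with probability $\eta\in(0,1/2]$ otherwise.

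List the six equally likely states in the order
\[
(0,1),\quad(0,2),\quad(1,2),\quad(1,0),\quad(2,0),\quad(2,1).
\]
A function that changes sign when this list is reversed is described by its first three values $x=(x_1,x_2,x_3)$. For such functions, $\|x\|^2=(x_1^2+x_2^2+x_3^2)/3$ and
\[
Kx=\big((1-\eta)x_1+\eta x_2,\ \eta x_1+(1-\eta)x_2,\ 0\big),\qquad
Lx=\Big(x_1,\ \frac{x_2+x_3}2,\ \frac{x_2+x_3}2\Big).
\]
We have $h=(0,\frac32,\frac32)$. Its Poisson equation is solved by $u=(3,3,3)$, whence $\sigma^2_\AR=\|u\|^2-\|LKu\|^2=9/2$. As a vector indexed by $\lambda$, $b=(\frac14,0,-\frac14)$, and Eq.~\eqref{eq:G} gives
\[
d^TGd=\tfrac1{12}\big[(d(0)-d(1))^2+(d(1)-d(2))^2\big].
\]
Hence $G^+b=(3,0,-3)$ and $\Delta=3/2$.

Among all functions on the six states, the solutions of $Pf=h$ and $Rf=0$ form the family $f_\tau=(-\tau,\tau,3-\tau)$, $\tau\in\mathbb R$. The Poisson equation for $f_\tau$ is solved by $u_\tau=(\tau-\tau/\eta,\ \tau,\ 3-\tau)$, for which $LKu_\tau=Ku_\tau=(2\tau-\tau/\eta,0,0)$. Therefore
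\begin{equation}\label{eq:tau}
\sigma^2(f_\tau)=\|u_\tau\|^2-\|Ku_\tau\|^2=\tfrac13\big[2\tau^2(\eta^{-1}-1)+(3-\tau)^2\big].
\end{equation}
Since $G_0=I/4$ on $\one^\perp$, we have $w(\lambda)=1-\lambda$ and $f_\SC=f_1$. Altogether,
\begin{equation}
\sigma^2_\AR=\frac92,\qquad\sigma^2_\RF=3,\qquad\sigma^2_\SC=\frac23\Big(1+\frac1\eta\Big).
\end{equation}
As $\eta\to0$, SC becomes arbitrarily worse than AR, while the refitted estimator keeps its gain.

For $\eta=1/2$, on the other hand, SC is the best of the three. This cannot be remedied without information on $K$: no estimator in $\mathcal C$ whose function $F$ is independent of $\eta$ is at least as good as both AR and SC for all $\eta$. To see this, let $u$ solve Eq.~\eqref{eq:poisson} for $F$. The function $j=(I-K)u$ satisfies $Pj=h$ and $Rj=0$, so $j=f_\tau$ for some $\tau$. The parameter cannot move from the state $(0,1)$, so $-\tau$ is the value of $F$ there and does not depend on $\eta$. Since $u-u_\tau$ is invariant under $K$, Eq.~\eqref{eq:var} shows that $\sigma^2(F)$ is at least the quantity \eqref{eq:tau}. For $\eta=1/2$ this quantity equals $2+(\tau-1)^2$, so matching SC forces $\tau=1$. But then $\sigma^2(F)\to\infty$ as $\eta\to0$.

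\section{Summary and Conclusion}

For independent samples, the sampled values of the external parameter only add noise once the configurations are known. In a tempering run they also drive the subsequent configurations, and they can be used to cancel part of the resulting error. We have established the following facts.
\begin{itemize}
\item[(a)] \emph{Refitting} the bias lowers the asymptotic variance of adiabatic reweighting by exactly $b^TG^+b$, whatever the configurational dynamics.
\item[(b)] \emph{Self-consistent reweighting} achieves the same reduction for Gibbs moves of the parameter. For Metropolis moves it can be arbitrarily worse than adiabatic reweighting.
\item[(c)] \emph{Conditioning} multiplies a variance by at most $1+\beta/\alpha$ when the moves are reversible. For $\ell,\kappa\ge0$ this constant is optimal, already against binning.
\end{itemize}
These statements are asymptotic, and concern a frozen bias and a sampler that propagates the parameter. They leave intact the theorem of Ref.~\citenum{athenes} for independent samples, and they do not address dynamics run directly on the marginal distribution of $q$. The behaviour of the refitted estimator in short runs on fine ladders remains to be assessed numerically.

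\appendix
\section{Asymptotic variances of estimators}
\label{app}

\subsection*{Martingale approximation}

We use the martingale central limit theorem in the following form.~\cite{billingsley} If $(\xi_m)$ is a stationary ergodic sequence of square integrable martingale differences, then $M^{-1/2}\sum_{m\le M}\xi_m$ converges in law to $\mathcal N(0,\E[\xi_1^2])$. The reduction to this theorem through a Poisson equation is standard.~\cite{gordin}

\begin{lemma}\label{lem:clt}
If $F$ is regular, then $\sqrt M\,\IM(F)$ converges in law to $\mathcal N(0,\sigma^2(F))$, with $\sigma^2(F)$ given by Eq.~\eqref{eq:var}.
\end{lemma}

\begin{proof}
Define
\[
\xi_m=\big[F(X_m,Y_m)+Ku(Y_m)-u(X_m)\big]+\big[u(X_{m+1})-Ku(Y_m)\big].
\]
This is a function of $(X_m,X_{m+1})$, so the sequence is stationary and ergodic. By Eq.~\eqref{eq:poisson}, the first bracket is centered given the history up to $X_m$. The second is centered given the history up to $Y_m$, and has variance $\|u\|^2-\|Ku\|^2$. Hence the $\xi_m$ are martingale differences, the two brackets are orthogonal, and $\E[\xi_1^2]=\sigma^2(F)$. Finally,
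\[
M\,\IM(F)=\sum_{m=1}^M\xi_m+u(X_1)-u(X_{M+1}),
\]
and the last two terms are bounded in $L^2$.
\end{proof}

\subsection*{Delta method}

The next two lemmas apply both to the chain and to independent samples from $\mathrm p_a$.

\begin{lemma}\label{lem:delta}
If $t_M=\Op$, then Eq.~\eqref{eq:expansion} holds.
\end{lemma}

\begin{proof}
By Eqs.~\eqref{eq:hb} and \eqref{eq:shift},
\[
\Upsilon^M(t)-\theta=\frac{\E[D]}{\IM(\omega_tD)}\,\IM(\omega_th).
\]
For $|t|\le1$, we have $\omega_t=1-t^T\pi+O(|t|^2)$ uniformly in $q$. By the ergodic theorem, the fraction evaluated at $t_M$ tends to one in probability. Moreover,
\[
\IM(\omega_{t_M}h)=\IM(h)-t_M^T\,\IM(h\pi)+O(|t_M|^2)\,\IM(|h|).
\]
The result follows because $\IM(h)=\Op$, $\IM(h\pi)\to b$ and $\IM(|h|)\to\E|h|$.
\end{proof}

\subsection*{Self-consistent equations}

\begin{lemma}\label{lem:sc}
If $n_M=\Op$, then with probability tending to one Eq.~\eqref{eq:sc} has a unique solution in $\one^\perp$, and $t_\SC=G_0^+n_M+\op$.
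\end{lemma}

\begin{proof}
The solutions are the critical points on $\one^\perp$ of the convex function
\[
\Phi_M(t)=\frac1M\sum_{m=1}^M\Big[\ln\sum_{\zeta\in\La}\pi_a^\zeta(q_m)e^{t(\zeta)}-t(\lambda_m)\Big].
\]
We have $\Phi_M(0)=0$ and $\nabla\Phi_M(0)=-n_M$, and $\nabla^2\Phi_M(0)\to G_0$ almost surely. The third derivatives are averages of third cumulants of indicator variables, so they are bounded by a deterministic constant. Since $G_0$ is positive definite on $\one^\perp$, there are $c,\rho>0$ such that, with probability tending to one, $\nabla^2\Phi_M\ge cI$ on the ball $|t|\le\rho$ of $\one^\perp$. On this ball,
\[
\Phi_M(t)\ge-|n_M|\,|t|+c|t|^2/2 .
\]
As soon as $2|n_M|<c\rho$, the function therefore has an interior minimizer with $|t_\SC|\le2|n_M|/c$. It is the only critical point, because $\Phi_M$ is convex everywhere and strictly convex on the ball. Expanding the gradient gives $0=-n_M+(G_0+o_{\mathbb P}(1))\,t_\SC$, which completes the proof.
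\end{proof}

\section*{Algorithm}

The trajectory need not be stored. Algorithm~\ref{algo} returns the linearized estimator $\Upsilon^M_\AR-\hat b^Tt_\RF$. Since $\hat b\to b$ by the ergodic theorem, this estimator obeys the same expansion \eqref{eq:expansion} as $\Upsilon^M_\RF$, and Theorem~\ref{thm:main} applies to it.

\begin{algorithm}[H]
\caption{Online refitted estimator for a reversible parameter move.}
\label{algo}
\begin{algorithmic}
\State Set the scalars $A_N,A_D$, the vectors $B_N,B_D,S$ and the matrix $\Gamma$ to zero
\For{$m=1$ to $M$}
\State Evaluate $\pi$, $N$, $D$ and $L_q$ at $q=q_m$
\State $A_N\gets A_N+N$,\quad $A_D\gets A_D+D$,\quad $B_N\gets B_N+N\pi$,\quad $B_D\gets B_D+D\pi$
\State Draw $\lambda_{m+1}$ from $L_q(\lambda_m,\cdot)$
\State Solve $(I+L_q^T)s=e_{\lambda_{m+1}}-L_q^Te_{\lambda_m}$
\State $S\gets S+s$,\quad $\Gamma\gets\Gamma+ss^T$
\State Propagate $q_m$ to $q_{m+1}$ at fixed $\lambda_{m+1}$
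\EndFor
\State $\hat\theta\gets A_N/A_D$,\quad $\hat b\gets(B_N-\hat\theta B_D)/A_D$
\State \Return $\hat\theta-\hat b^T\Gamma^+S$
\end{algorithmic}
\end{algorithm}

\end{document}
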